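# Fair scores from geometric quantiles in dimension $d$: the smallest ensemble has $d+1$ members

Claude

*Autonomous unpublished manuscript*

## Abstract

The continuous ranked probability score (CRPS) is both an integral of quantile losses and a kernel score. The first form allows parts of the forecast distribution to be emphasised, and the second allows the score to be estimated without bias from two ensemble members. Allen, Ginsbourger and Ziegel showed that both forms survive threshold weighting, and extended the kernel form to multivariate outcomes. We determine the cost of retaining the quantile form.

An integral of geometric quantile losses on $\mathbb R^d$ can be estimated without bias from $M$ independent members if and only if the weight on the quantile levels is a polynomial density of degree at most $M-d-1$. This remains true under threshold weighting, provided that the chaining function has a measurable right inverse on some ball. The bound $M\ge d+1$ extends to all mixtures of positive, convex, homogeneous losses that are differentiable at non-zero errors, under a moment condition on their eccentricity when $d\ge3$. Even without that condition, no such mixture is a kernel score when $d\ge2$. The uniform weight attains the bound. It yields a strictly proper multivariate CRPS with an explicit kernel in $d+1$ arguments.

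## 1 Introduction

A forecast for a high-impact event can be examined in two ways. Attention can be directed to particular outcomes, such as rainfall above a flood threshold, or to particular parts of the forecast distribution, such as its upper quantiles. For a real-valued outcome, the threshold-weighted and quantile-weighted CRPS of Gneiting and Ranjan (2011) serve these two purposes. When the impact depends on several variables, both require a multivariate counterpart.

Let $\mathcal M$ be a convex class of probability measures on a measurable space $\mathcal X$. A scoring rule assigns a loss $S(P,y)$ to a forecast $P\in\mathcal M$ and an outcome $y\in\mathcal X$. We write $S(P,Q)=\mathbb E_Q S(P,Y)$, and assume throughout that this is finite. The rule is *proper* if $S(Q,Q)\le S(P,Q)$ for all $P,Q\in\mathcal M$, and *strictly proper* if equality implies $P=Q$. Its *entropy* is $H(P)=S(P,P)$. Waghmare and Ziegel (2025) review the theory.

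Multivariate forecasts are usually available only as ensembles. Scoring the empirical distribution of the members can reward a system that samples from the wrong distribution. The fair scores of Ferro (2014) remove this effect.

**Definition 1.** A *fair $M$-member version* of a proper scoring rule $S$ is a measurable function $s:\mathcal X^M\times\mathcal X\to\mathbb R$ such that
$$\mathbb E_P\, s(X_1,\dots,X_M,y)=S(P,y)\qquad\text{for all }P\in\mathcal M,\ y\in\mathcal X,$$
where $X_1,\dots,X_M\sim P$ are independent.

Every kernel score
$$S_\rho(P,y)=\mathbb E_P\,\rho(X_1,y)-\tfrac12\mathbb E_P\,\rho(X_1,X_2)-\tfrac12\rho(y,y),$$
with $\rho$ conditionally negative definite, has a fair two-member version. The Euclidean distance $\rho(x,x')=|x-x'|$ gives the CRPS on $\mathbb R$ and the energy score on $\mathbb R^d$. Both are strictly proper among distributions with finite mean (Gneiting and Raftery, 2007).

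The CRPS is also an integral of quantile losses (Laio and Tamea, 2007). Allen, Ginsbourger and Ziegel (2023, Proposition 1) extended this to the threshold-weighted CRPS. If $F$ is the forecast distribution function and the *chaining function* $v$ is a primitive of the weight $w$, then
$$\begin{aligned}
\int_{\mathbb R}\big(F(z)-\mathbf 1\{y\le z\}\big)^2w(z)\,dz
&=2\int_0^1\big(\mathbf 1\{F^{-1}(\alpha)\ge y\}-\alpha\big)\big(v(F^{-1}(\alpha))-v(y)\big)\,d\alpha\\
&=\mathbb E_F|v(X_1)-v(y)|-\tfrac12\mathbb E_F|v(X_1)-v(X_2)|.
\end{aligned}\tag{1}$$
They observed that inserting a weight on $\alpha$ combines the two kinds of emphasis. Their multivariate scores, however, are built from the last expression alone. We ask how far the identity itself extends.

Fix a norm $\|\cdot\|$ on $\mathbb R^d$, and let $B$ be the open unit ball of the dual norm. From now on, a chaining function is any measurable $v:\mathcal X\to\mathbb R^d$, and $\mathcal M=\{P:\mathbb E_P|v(X)|<\infty\}$. For $u\in B$, put
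$$\ell_u(z)=\|z\|+\langle u,z\rangle,\qquad q_u(P)\in\operatorname*{argmin}_{q\in\mathbb R^d}\ \mathbb E_P\,\ell_u(v(X)-q).$$
Ties may be broken in any way that is measurable in $u$. For the Euclidean norm, $q_u(P)$ is the *geometric quantile* of $v(X)$ at level $u$ (Chaudhuri, 1996; Koltchinskii, 1997). Chakraborty (2001) considers other norms.

**Definition 2.** Given a non-zero finite Borel measure $\nu$ on $B$, the *weighted geometric score* is
$$\mathrm{GS}(P,y;v,\nu)=\int_B\ell_u\big(v(y)-q_u(P)\big)\,d\nu(u).\tag{2}$$

The score is proper because each $q_u(P)$ is a Bayes act (Dawid, 2007). The function $v$ weights outcomes, and $\nu$ weights quantile levels. When $d=1$ and $\nu$ is uniform, the substitution $u=2\alpha-1$ recovers (1).

We call $v$ *non-degenerate* if it has a measurable right inverse on some open ball of $\mathbb R^d$. This holds, for example, if $v$ is the identity on a region of interest with non-empty interior.

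**Theorem 1.** *Let $d,M\ge1$.*

*(i) For every norm and every chaining function, the score (2) has a fair $M$-member version if $\nu$ has a Lebesgue density on $B$ that is a polynomial of degree at most $M-d-1$.*

*(ii) If the norm is differentiable away from the origin and $v$ is non-degenerate, then the converse holds. In particular, no choice of $\nu$ admits a fair version with $d$ or fewer members.*

The closest earlier results are (1) and the univariate fair scores of Ferro (2014). For $d=1$, part (i) parallels the unbiased estimation of L-moments (Hosking, 1990). In higher dimensions, the energy score is a multiple of the average CRPS of univariate projections (Baringhaus and Franz, 2004), and Meng et al. (2020) decompose quadratic scores into scores for level sets. Neither decomposition involves geometric quantiles.

Several ingredients are classical. The link between unbiased estimation and polynomial degree goes back to Halmos (1946). The polynomial behaviour behind part (i) is a form of Minkowski's theorem on mixed volumes; see Pukhlikov and Khovanskii (1992) for polynomial weights, and Burgos Gil, Philippon and Sombra (2014) for integrals of conjugate functions. Koshevoy and Mosler (1997) measure dispersion by zonoid volumes, and Pronzato, Wynn and Zhigljavsky (2018) derive divergences from volumes of random simplices. To our knowledge, the lower bounds given here, and the fair versions of (2) for $d\ge2$, are new.

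Section 2 extends the lower bound to other notions of multivariate quantile. Section 3 gives the fair scores explicitly, together with a multivariate form of (1). Section 4 discusses the choice of weights, Section 5 works through the bivariate case, and Section 6 concludes. Proofs are in the appendix.

## 2 Quantile versions of the CRPS

### 2.1 Definitions and properties

On the real line, a convex, positively homogeneous loss that is positive at non-zero errors is a multiple of a quantile, or pinball, loss. These properties make sense in any dimension.

**Definition 3.** A *pinball loss* on $\mathbb R^d$ is a convex function $\ell:\mathbb R^d\to\mathbb R$ such that $\ell(tz)=t\ell(z)$ for $t\ge0$ and $\ell(z)>0$ for $z\ne0$. It is *smooth* if it is differentiable at every $z\neq0$.

Let $(\ell_\theta)_{\theta\in\Theta}$ be a jointly measurable family of pinball losses. Define the symmetrisation, size and eccentricity of $\ell_\theta$ by
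$$n_\theta(z)=\ell_\theta(z)+\ell_\theta(-z),\qquad \sigma_\theta=\max_{|e|=1}n_\theta(e),\qquad \kappa_\theta=\frac{\sigma_\theta}{\min_{|e|=1}n_\theta(e)}.$$
Let $q_\theta(P)$ minimise $q\mapsto\mathbb E_P\,\ell_\theta(v(X)-q)$, chosen measurably in $\theta$. For a measure $\nu$ on $\Theta$ with $0<\int\sigma_\theta\,d\nu<\infty$, we call
$$S(P,y)=\int_\Theta\ell_\theta\big(v(y)-q_\theta(P)\big)\,d\nu(\theta)\tag{3}$$
a *pinball mixture*. It is proper. It is also finite, since subadditivity and the optimality of $q_\theta(P)$ give
$$\ell_\theta\big(v(y)-q_\theta(P)\big)\le\mathbb E_P\,\ell_\theta\big(v(y)-v(X)\big)+\mathbb E_P\,\ell_\theta\big(v(X)-q_\theta(P)\big)\le\mathbb E_P\,n_\theta\big(v(X)-v(y)\big).\tag{4}$$

The score (2) is a pinball mixture with $n_u=2\|\cdot\|$, so its eccentricity does not depend on $u$. General mixtures may combine different norms, anisotropies and asymmetries.

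### 2.2 Lower bounds for ensemble forecasts

**Theorem 2.** *Let $d\ge2$, let $v$ be non-degenerate, and let $S$ be a pinball mixture whose losses are smooth. Suppose that $S$ has a fair $M$-member version. Then $M\ge3$; in particular, $S$ is not a kernel score. If, in addition,*
$$\int_\Theta\kappa_\theta^{(d-1)(d-2)}\,\sigma_\theta\,d\nu(\theta)<\infty,\tag{5}$$
*then $M\ge d+1$.*

Condition (5) holds automatically when $d=2$, and whenever the eccentricities are bounded. By Theorem 1(i), the bound $d+1$ is attained in every dimension.

The dimension enters as follows. If a forecast has an atom of mass $r$ at $z$, then some of its quantiles equal $z$, and these produce a kink in $S(P,\cdot)$. In $d$ dimensions, such quantiles typically have total weight of order $r^d$. For a score with a fair $M$-member version, the size of the kink is a polynomial in $r$ of degree at most $M-1$.

**Remark 1.** Smoothness cannot be dropped from Theorem 1(ii) or Theorem 2. For the norm $\sum_i|z_i|$ and uniform $\nu$, the score (2) is the sum of the marginal CRPS values. Averaging it over rotations gives a multiple of the energy score. These losses have kinks along entire hyperplanes, and their minimisers are vectors of univariate quantiles.

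A different notion of multivariate quantile uses optimal transport from a reference probability measure $\mu$ (Chernozhukov et al., 2017). The associated entropy is the maximal correlation
$$H(P)=\sup\big\{\mathbb E\langle U,Z\rangle:\ U\sim\mu,\ Z\sim P\circ v^{-1}\big\}.\tag{6}$$
If $\mu$ is uniform on $[-1,1]$, this is again the entropy of (1). In higher dimensions, no finite ensemble suffices.

**Proposition 1.** *Let $v$ be non-degenerate, and suppose that the support of $\mu$ is compact and not contained in a line. Then no proper scoring rule with entropy (6) has a fair $M$-member version, for any $M$.*

## 3 Making fair scores from quantiles

In the setting of Theorem 1(i), a fair version is obtained by scoring sub-ensembles. If $P_I$ denotes the empirical distribution of $(x_i)_{i\in I}$, then one may take
$$s(x_1,\dots,x_M,y)=\frac1{M!}\sum_{\emptyset\ne I\subset\{1,\dots,M\}}(-1)^{M-|I|}\,|I|^M\,\mathrm{GS}(P_I,y;v,\nu).\tag{7}$$

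There is a more informative expression when the norm is Euclidean, $v$ is the identity and $\nu$ is the uniform probability measure on $B$. We denote this score by $\mathrm{GS}(P,y)$. Let $G_0,\dots,G_d$ be independent standard Gaussian vectors in $\mathbb R^d$, and define
$$\rho_d(x_0,\dots,x_d)=\frac{\sqrt{\pi/2}}{\mathbb E|\det(G_1,\dots,G_d)|}\ \mathbb E\left|\det\begin{pmatrix}G_0&\cdots&G_d\\ \langle G_0,x_0\rangle&\cdots&\langle G_d,x_d\rangle\end{pmatrix}\right|.$$
This kernel is symmetric. A row operation shows that it is translation invariant, and hence that $\rho_d(y,x,\dots,x)=|x-y|$.

The role of the distribution function is played by the spatial rank $R_P$ and its derivative $T_P$. For almost every $z$, set
$$R_P(z)=\mathbb E_P\frac{z-X}{|z-X|},\qquad T_P(z)=\mathbb E_P\left[\frac{I_d}{|z-X|}-\frac{(z-X)(z-X)^\top}{|z-X|^3}\right],$$
$$A_{P,y}(z)=\frac1{\operatorname{vol}(B)}\int_0^1(1-t)\operatorname{adj}\big((1-t)T_P(z)+tT_{\delta_y}(z)\big)\,dt.$$
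Here $\operatorname{adj}$ is the adjugate matrix, which equals $1$ when $d=1$. The matrix $A_{P,y}(z)$ is positive semi-definite.

**Proposition 2.** *If $P$ has a finite mean and $X_0,\dots,X_d\sim P$ are independent, then*
$$\mathrm{GS}(P,y)=\mathbb E_P\,\rho_d(y,X_1,\dots,X_d)-\frac d{d+1}\,\mathbb E_P\,\rho_d(X_0,X_1,\dots,X_d).\tag{8}$$
*If $P$ has compact support, then also*
$$\mathrm{GS}(P,y)=\int_{\mathbb R^d}\big(R_P(z)-R_{\delta_y}(z)\big)^\top A_{P,y}(z)\,\big(R_P(z)-R_{\delta_y}(z)\big)\,dz.\tag{9}$$

For $d=1$, we have $R_P=2F-1$ almost everywhere, $A_{P,y}=1/4$ and $\rho_1(x_0,x_1)=|x_0-x_1|$. Equations (9), (2) and (8) therefore extend the three representations of the CRPS. The threshold-weighted forms follow by applying $v$ to the forecast and the outcome.

For $M\ge d+1$ members, Equation (8) gives the fair score
$$\binom Md^{-1}\sum_{|I|=d}\rho_d(y,x_I)-\frac d{d+1}\binom M{d+1}^{-1}\sum_{|I|=d+1}\rho_d(x_I),\qquad x_I=(x_i)_{i\in I}.$$

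**Remark 2.** For any norm, the uniform $\nu$ and the identity chaining function assign the score $\|x-y\|$ to a point forecast $\delta_x$. This includes the maximum norm, which measures the largest error among the components. No kernel score reduces to this error when $d\ge3$. Indeed, $S_\rho(\delta_x,y)$ is always conditionally negative definite. However, coefficients $2$ at the points $(\pm1,0,0)$ and $-1$ at the four points $(0,\pm1,\pm1)$ sum to zero and give $\sum_{i,j}c_ic_j\|x_i-x_j\|_\infty=8>0$.

## 4 Weighted geometric scores

In this section, $\mathcal X=\mathbb R^d$ and the norm is Euclidean.

### 4.1 Chaining functions

Let $w\ge0$ be a measurable weight function. A score is *localising* if it depends on the forecast only through its restriction to $\{w>0\}$. A localising proper score is *strictly locally proper* if $S(P,Q)=S(Q,Q)$ implies that $P$ and $Q$ have the same restriction to this set.

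**Proposition 3.** *Suppose that $\nu$ has an almost everywhere positive density on $B$.*

*(i) If $v$ is injective, then the score (2) is strictly proper.*

*(ii) If $v$ is injective on $\{w>0\}$ and maps $\{w=0\}$ to a single point outside $v(\{w>0\})$, then the score (2) is localising and strictly locally proper.*

A non-zero polynomial density is positive almost everywhere, so the assumption on $\nu$ covers every quantile weight in Theorem 1(i). For the compound event $\{z_1>t,\dots,z_d>t\}$, one may follow Allen et al. (2023) and take $v(z)=z$ on the event and $v(z)=(t,\dots,t)$ elsewhere. This chaining function is non-degenerate and satisfies (ii).

### 4.2 Quantile weights

Let $v$ be non-degenerate and let $e$ be a unit vector. The densities $1-|u|^2$, $|u|^2$ and $(1+\langle u,e\rangle)^2$ emphasise the centre of the forecast, all of its tails, and its tail in direction $e$, respectively. They are the analogues of the quadratic weights of Gneiting and Ranjan (2011). By Theorem 1, each requires exactly $d+3$ members.

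A weight that ignores an open set of levels, such as $\mathbf 1\{|u|>0.9\}$, has no fair version for any ensemble size. More generally, the ensemble size limits how far the weight can be moved into a tail.

**Proposition 4.** *Let $v$ be non-degenerate and $M\ge d+1$. Write $M-d-1=2k+j$ with $j\in\{0,1\}$, and put $a=(d-1)/2$. Among probability measures $\nu$ for which (2) has a fair $M$-member version, the maximum of $\int\langle u,e\rangle\,d\nu(u)$ is the largest zero of the Jacobi polynomial of degree $k+1$ for the weight $(1-t)^a(1+t)^{a+j}$.*

The flood case study of Allen et al. (2023) has $d=3$ and $M=21$. For independent members, the quantile weights that can be evaluated fairly in that setting are precisely the polynomial densities of degree at most $17$.

## 5 A bivariate example

In the plane, the kernel is proportional to the mean displacement of a three-step random walk.

**Proposition 5.** *Let $a_0,a_1,a_2$ be the side lengths of the triangle with vertices $x_0,x_1,x_2\in\mathbb R^2$, and let $\phi_0,\phi_1,\phi_2$ be independent uniform angles. Then*
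$$\rho_2(x_0,x_1,x_2)=\frac\pi4\,\mathbb E\big|a_0e^{\mathrm i\phi_0}+a_1e^{\mathrm i\phi_1}+a_2e^{\mathrm i\phi_2}\big|.$$

Consider an equilateral triangle with unit sides, and put $\gamma=3-2\rho_2(x_0,x_1,x_2)$. The Cauchy–Schwarz inequality gives $\gamma\ge3-\pi\sqrt3/2>0.27$. For the forecast $P_t=(1-2t)\delta_{x_0}+t\delta_{x_1}+t\delta_{x_2}$, with $0\le t\le1/2$, Equation (8) yields
$$\mathrm{GS}(P_t,x_0)=3t^2+\gamma\,t^2(1-4t).$$
The first term is the energy score. The second is cubic in $t$, so it cannot be reproduced by the expectation of any function of two members.

## 6 Discussion

Identity (1) has a counterpart in every dimension, with a kernel in $d+1$ arguments. For mixtures of smooth pinball losses that satisfy (5), with a non-degenerate chaining function, fewer arguments are impossible. For the Euclidean geometric score, each further ensemble member permits exactly one further degree in the quantile weight.

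Some questions remain. We do not know whether (5) can be removed when $d\ge3$. For norms that are not differentiable, Theorem 1(i) gives an upper bound on the ensemble size, and Remark 1 shows that it need not be sharp. Finally, our results concern exact unbiasedness for independent members. We have not studied the variance of the estimators, their efficient computation for large $d$, or their ability to discriminate between operational forecasts.

## Appendix

### Preliminaries

The coefficients of a polynomial of degree at most $m$ on a simplex are fixed linear combinations of finitely many of its values. Pointwise limits of such polynomials, and integrals of them that converge at each point, are therefore polynomials of degree at most $m$. We use this without further comment.

The first lemma is a polynomial form of the representation of Savage (1971).

**Lemma 1.** *Let $S$ be proper with a fair $M$-member version. Given $P_0,\dots,P_n\in\mathcal M$, put $P_\lambda=P_0+\sum_{j=1}^n\lambda_j(P_j-P_0)$, where $\lambda_j\ge0$ and $\sum_j\lambda_j\le1$. Then $H(\lambda)=H(P_\lambda)$ is a polynomial of degree at most $M$, and*
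$$S(P_\lambda,P_j)-S(P_\lambda,P_0)=\partial_jH(\lambda).$$
*In particular, every difference $S(P_\lambda,P_i)-S(P_\lambda,P_j)$ has degree at most $M-1$.*

*Proof.* Expanding $P_\lambda^{\otimes M}$ shows that $S(P_\lambda,y)$ is a polynomial of degree at most $M$. Hence so is $g_j(\lambda)=S(P_\lambda,P_j)$, and $H=g_0+\sum_j\lambda_j(g_j-g_0)$ has degree at most $M+1$. By propriety,
$$H(\lambda')\le g_0(\lambda)+\sum_j\lambda_j'\big(g_j(\lambda)-g_0(\lambda)\big),$$
with equality at $\lambda'=\lambda$. Thus $\partial_jH=g_j-g_0$ in the interior of the simplex, and therefore everywhere.

It follows that $g_0=H-\sum_j\lambda_j\partial_jH$. The part of degree $M+1$ on the right is $-M$ times that of $H$. It must vanish, since $g_0$ has degree at most $M$. ∎

For the lower bounds, we first remove the chaining function. Let $\iota$ be a measurable right inverse of $v$ on a ball. For forecasts and outcomes on that ball, $S(P\circ\iota^{-1},\iota(y))$ is a score of the same form with the identity as chaining function. It inherits any fair $M$-member version.

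After a translation and a rescaling, we may therefore assume in Lemma 2, Theorem 1(ii), Theorem 2 and Proposition 1 that $v$ is the identity on
$$\mathcal X=D=\{z\in\mathbb R^d:|z|<3\}.$$
Quantiles still range over $\mathbb R^d$.

Let $e_1,\dots,e_d$ be the standard basis and put $\bar\sigma_\theta=\sum_in_\theta(e_i)$, so that $0<\bar\sigma_\theta\le d\sigma_\theta$.

**Lemma 2.** *Let $S$ be a mixture of smooth pinball losses with a fair $M$-member version. For $z\in D$, define*
$$W(P,z)=\int_\Theta\bar\sigma_\theta\,\mathbf 1\{q_\theta(P)=z\}\,d\nu(\theta).$$
*Then, with $P_\lambda$ as in Lemma 1, $W(P_\lambda,z)$ is a polynomial in $\lambda$ of degree at most $M-1$.*

*Proof.* For small $\tau>0$, adjoin the measures $\delta_z$ and $\delta_{z\pm\tau e_i}$ to the list in Lemma 1. It follows that
$$\frac1\tau\sum_{i=1}^d\big[S(P_\lambda,z+\tau e_i)+S(P_\lambda,z-\tau e_i)-2S(P_\lambda,z)\big]\tag{10}$$
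is a polynomial of degree at most $M-1$.

The quotient $[\ell_\theta(x+\tau e_i)+\ell_\theta(x-\tau e_i)-2\ell_\theta(x)]/\tau$ lies between $0$ and $n_\theta(e_i)$. It equals $n_\theta(e_i)$ if $x=0$. By smoothness, it tends to zero as $\tau\downarrow0$ if $x\ne0$. Taking $x=z-q_\theta(P_\lambda)$, dominated convergence shows that (10) tends to $W(P_\lambda,z)$. ∎

For the geometric score with the identity chaining function, write $U_P(q)=\mathbb E_P\|q-X\|$. The quantiles at level $u$ are the minimisers of $U_P-\langle u,\cdot\rangle$. Equivalently, they are the subgradients at $u$ of the convex conjugate $U_P^*$. This conjugate is finite on $B$, so the quantile is unique and equals $\nabla U_P^*(u)$ for almost every $u\in B$.

**Lemma 3.** *Let $\nu$ be absolutely continuous. Let $U_n$ be convex functions with $\varepsilon_n=\sup|U_n-U_P|\to0$, and let $q_n(u)$ minimise $U_n-\langle u,\cdot\rangle$. Then*
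$$\int_B\ell_u(y-q_n(u))\,d\nu(u)\to\int_B\ell_u(y-q_u(P))\,d\nu(u).$$

*Proof.* The point $q_n(u)$ minimises the continuous, coercive function $q\mapsto\mathbb E_P\,\ell_u(X-q)$ to within $2\varepsilon_n$. It therefore converges to $q_u(P)$ whenever the latter is unique. As in (4), we have $0\le\ell_u(y-q_n(u))\le2U_P(y)+2\varepsilon_n$, so dominated convergence applies. ∎

### Proof of Theorem 1

**Part (i).** It suffices to treat the identity on $\mathbb R^d$, since a fair version can then be composed with $v$ in each argument. Let $p$ be the density of $\nu$, and write $S$ for the score.

*Step 1: the score is polynomial in the probabilities.* Let $N_\varepsilon(z)=\mathbb E\|z+\varepsilon G\|$, with $G$ standard Gaussian. This function is smooth and converges uniformly to the norm as $\varepsilon\downarrow0$. Its Hessian is positive definite. Indeed, the second distributional derivative of the norm in any direction is a non-zero, non-negative measure, and it is convolved with a positive density.

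For $P_\lambda=\sum_j\lambda_j\delta_{x_j}$ with finite support, put $U_\lambda=\sum_j\lambda_jN_\varepsilon(\cdot-x_j)$. The map $\nabla U_\lambda$ is an injective local diffeomorphism with values in $\bar B$. Its image is open, and so lies in $B$. The image contains every $u\in B$, because $U_\lambda-\langle u,\cdot\rangle$ is coercive. Substituting $u=\nabla U_\lambda(q)$ therefore gives
$$\int_B\ell_u\big(y-(\nabla U_\lambda)^{-1}(u)\big)\,p(u)\,du=\int_{\mathbb R^d}\big[\|y-q\|+\langle\nabla U_\lambda(q),y-q\rangle\big]\;p(\nabla U_\lambda(q))\;\det\nabla^2U_\lambda(q)\,dq.$$
Both sides are finite, by the bound in the proof of Lemma 3.

Since $U_\lambda$ is linear in $\lambda$, the three factors on the right have degrees at most $1$, $\deg p$ and $d$. The integral is thus a polynomial of degree at most $M$. Letting $\varepsilon\downarrow0$ and applying Lemma 3, the same is true of $S(P_\lambda,y)$.

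*Step 2: forecasts with finite support.* Since $\sum_j\lambda_j=1$, we can write $S(P_\lambda,y)=\Lambda(\lambda,\dots,\lambda)$ for a symmetric $M$-linear form $\Lambda$. By the polarisation identity, the value of $\Lambda$ at the basis vectors indexed by $j_1,\dots,j_M$ is $s(x_{j_1},\dots,x_{j_M},y)$, with $s$ given by (7). Multilinearity now yields $\mathbb E_{P_\lambda}s(X_1,\dots,X_M,y)=S(P_\lambda,y)$.

*Step 3: general forecasts.* By Lemma 3, $s$ is continuous in $(x_1,\dots,x_M)$. It is uniformly Lipschitz in $y$, and (4) gives $|s|\le C\sum_i\|x_i-y\|$.

Choose measurable maps $\pi_n$ with finite range such that $\pi_n(x)\to x$ and $\|\pi_n(x)\|\le\|x\|+1$. Let $P_n$ be the law of $\pi_n(X)$, where $X\sim P$. Then $\sup|U_{P_n}-U_P|\le\mathbb E_P\|\pi_n(X)-X\|\to0$, so $S(P_n,y)\to S(P,y)$ by Lemma 3. By Step 2 and dominated convergence,
$$S(P_n,y)=\mathbb E_P\,s(\pi_n(X_1),\dots,\pi_n(X_M),y)\to\mathbb E_P\,s(X_1,\dots,X_M,y).$$
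Hence $s$ is a fair version.

**Part (ii).** Here $\bar\sigma_u$ does not depend on $u$. By Lemma 2, $\nu\{u:q_u(P)=0\}$ is therefore a polynomial of degree at most $M-1$ on every finite simplex of forecasts.

Fix $c_0\in B$. Take a simplex centred at $c_0$, and move each vertex along its ray from $c_0$ to $\partial B$. This gives affinely independent points $u_0,\dots,u_d\in\partial B$ whose convex hull has $c_0$ in its interior. Each $u_i$ attains its dual norm at some unit vector, and the norm is differentiable there. By homogeneity, there is $x_i\in D\setminus\{0\}$ such that the gradient of the norm at $-x_i$ is $u_i$.

Consider the forecasts
$$P=r\delta_0+\sum_{i=0}^d\lambda_i\delta_{x_i},\qquad r=1-\sum_i\lambda_i,\qquad\text{and put}\quad c=\sum_i\lambda_iu_i.$$
The map $\lambda\mapsto(r,c)$ is an affine bijection of $\mathbb R^{d+1}$. There are $r_0>0$ and an open ball $V\subset B$ around $c_0$ such that each $(r,c)\in[0,r_0]\times V$ corresponds to a probability measure.

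The subdifferential of $U_P$ at $0$ is $c+r\bar B$. Thus $0$ is a quantile at level $u$ only if $u\in c+r\bar B$. For $r>0$, it is the unique quantile if $u\in c+rB$, because then
$$U_P(q)-U_P(0)-\langle u,q\rangle\ge r\|q\|+\langle c-u,q\rangle>0\qquad(q\ne0).$$
Consequently, there is a polynomial $\Pi(r,c)=\sum_jr^j\Pi_j(c)$ of total degree at most $M-1$ such that
$$\nu(c+rB)\le\Pi(r,c)\le\nu(c+r\bar B)\qquad(0<r\le r_0,\ c\in V).$$

Integrate these inequalities against a continuous function $\psi\ge0$ with compact support in $V$. By Fubini's theorem, the outer terms give the same result, since $\partial B$ has Lebesgue measure zero. Hence
$$\int\psi(c)\,\Pi(r,c)\,dc=\int_B\int_{u-rB}\psi(c)\,dc\,d\nu(u)=r^d\operatorname{vol}(B)\Big(\int\psi\,d\nu+o(1)\Big)\qquad(r\downarrow0).$$
Comparing coefficients of $r^d$ shows that $\nu$ has density $\Pi_d/\operatorname{vol}(B)$ on $V$. This density has degree at most $M-d-1$, and it is zero if $M\le d$.

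The polynomials obtained on overlapping balls coincide, and $B$ is connected. A single polynomial is therefore the density on all of $B$. Since $\nu\ne0$, we also obtain $M\ge d+1$. ∎

### Proof of Theorem 2

Let $P_0$ be uniform on $\{|x|<2\}$. Put $Z=\{|z|<1/4\}$ and $L_\theta(q)=\mathbb E_{P_0}\ell_\theta(X-q)$. The constants $c,C>0$ below depend only on $d$.

*Step 1: strict convexity.* Suppose that $m\pm h\in Z$ with $h\neq0$. Put $\tau=|h|<1/4$, $e=h/\tau$ and $\eta=n_\theta(e)/\sigma_\theta\in[1/\kappa_\theta,1]$. We claim that
$$L_\theta(m+h)+L_\theta(m-h)-2L_\theta(m)\ge c\,\eta^{d-1}|h|\,n_\theta(h).\tag{11}$$

The left side is the expectation of the non-negative function $\ell_\theta(x+h)+\ell_\theta(x-h)-2\ell_\theta(x)$ at $x=X-m$. The density of $X-m$ is constant on the unit ball, which contains the cylinder
$$\{x'+te:\ x'\perp e,\ |x'|\le\eta/16,\ |t|\le1/2\}.$$
Fix such an $x'$. Put $f(t)=\ell_\theta(x'+te)$ and $g(t)=f(t+\tau)-f(t)$. Then
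$$\begin{aligned}
\int_{-1/2}^{1/2}\big[f(t+\tau)+f(t-\tau)-2f(t)\big]dt
&=\int_{1/2-\tau}^{1/2}g(t)\,dt-\int_{-1/2-\tau}^{-1/2}g(t)\,dt\\
&\ge4\tau^2\big[f(\tfrac14)+f(-\tfrac14)-2f(0)\big].
\end{aligned}$$
The inequality compares $g/\tau$ with the slopes of the convex function $f$ over $[0,1/4]$ and $[-1/4,0]$.

By subadditivity, $f(\pm1/4)\ge\ell_\theta(\pm e)/4-\ell_\theta(-x')$. The last bracket is therefore at least $n_\theta(e)/4-2n_\theta(x')\ge n_\theta(e)/8$. Integrating over $x'$ proves (11).

*Step 2: few atoms capture a given quantile.* Let $P_{r,z}=(1-r)P_0+r\delta_z$. Let $Z_\theta(r)$ be the set of $z\in Z$ such that $q=z$ minimises
$$q\mapsto(1-r)L_\theta(q)+r\ell_\theta(z-q).$$
Such a minimiser is unique, by (11) if $r<1$ and by positivity of the loss if $r=1$. Thus, for $z\in Z$, we have $q_\theta(P_{r,z})=z$ exactly when $z\in Z_\theta(r)$. This condition is jointly measurable in $(\theta,z)$, since minimality can be tested at rational $q$.

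Let $r\le1/2$, and suppose that $m+h$ and $m-h$ are distinct points of $Z_\theta(r)$. Comparing each with $q=m$ and adding gives
$$(1-r)\big[L_\theta(m+h)+L_\theta(m-h)-2L_\theta(m)\big]\le r\,n_\theta(h).$$
By (11), $|h|\le Cr\eta^{1-d}$. Hence $Z_\theta(r)$ has diameter at most $C\beta_\theta(r)$, where
$$\beta_\theta(r)=\min\{1,\ r\kappa_\theta^{d-1}\}.$$
In a direction that maximises $n_\theta$, we have $\eta=1$. Every line in this direction therefore meets $Z_\theta(r)$ in a set of diameter at most $Cr$. Fubini's theorem gives
$$\operatorname{vol}(Z_\theta(r))\le C\,r\,\beta_\theta(r)^{d-1}.\tag{12}$$

*Step 3: comparison with a polynomial.* By Lemma 2,
$$\omega(r)=\int_ZW(P_{r,z},z)\,dz=\int_\Theta\bar\sigma_\theta\operatorname{vol}(Z_\theta(r))\,d\nu(\theta)$$
is a polynomial on $[0,1]$ of degree at most $M-1$. It is non-zero, since $Z_\theta(1)=Z$.

For each $\theta$, we have $\beta_\theta(r)\le1$ and $\beta_\theta(r)\to0$ as $r\downarrow0$. Since $d\ge2$, dominated convergence and (12) give $\omega(r)=o(r)$. Hence $M-1\ge2$.

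Equation (12) also implies that
$$\operatorname{vol}(Z_\theta(r))\le C\,r^{d-1}\kappa_\theta^{(d-1)(d-2)}\beta_\theta(r).$$
Under (5), dominated convergence gives $\omega(r)=o(r^{d-1})$. Hence $M-1\ge d$. ∎

### Proof of Proposition 1

Let $K$ be the support of $\mu$, and let $a,b\in K$ realise its diameter. Choose $x\in D$ to be a positive multiple of $b-a$. On $K$, the function $\langle\cdot,x\rangle$ has the unique maximiser $b$ and the unique minimiser $a$. Since $K$ is not contained in a line, there is $y\in D$ with $y\perp x$ such that the compact set $F$ of maximisers of $\langle\cdot,y\rangle$ on $K$ contains neither $a$ nor $b$.

The entropy of $(1-t_1-t_2)\delta_0+t_1\delta_x+t_2\delta_y$ is
$$H(t_1,t_2)=\max\Big\{\int\langle u,x\rangle\,d\mu_1+\int\langle u,y\rangle\,d\mu_2:\ \mu_i\ge0,\ \mu_i(K)=t_i,\ \mu_1+\mu_2\le\mu\Big\}.$$
The maximum is attained by weak compactness.

Any optimal $\mu_1$ for $H(t_1,0)$ consists of the mass with the largest values of $\langle u,x\rangle$. For small $t_1$, it is therefore supported in any prescribed neighbourhood of $b$. Likewise, for small $t_2$, any optimal $\mu_2$ for $H(0,t_2)$ is supported near $F$. The two supports are then disjoint, so
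$$H(t_1,t_2)=H(t_1,0)+H(0,t_2)\tag{13}$$
for all small $t_1,t_2$. If a fair version exists, then $H$ is a polynomial by Lemma 1, and (13) holds on the whole simplex.

Now take $t_2>0$ small and $t_1=1-t_2$, and let $(\mu_1,\mu_2)$ be optimal. By (13), $\mu_1$ is optimal for $H(t_1,0)$ and $\mu_2$ is optimal for $H(0,t_2)$. The second property places $\mu_2$ near $F$. The first implies that $\mu_2=\mu-\mu_1$ minimises the integral of $\langle u,x\rangle$ among submeasures of $\mu$ with mass $t_2$, which places it near $a$. This is a contradiction. ∎

### Proof of Proposition 2

**Equation (8).** We use the following formula (Vitale, 1991). If $V$ is an integrable random vector in $\mathbb R^n$ with independent copies $V_1,\dots,V_n$, then the convex body with support function $\xi\mapsto\mathbb E|\langle V,\xi\rangle|$ has volume
$$\frac{2^n}{n!}\,\mathbb E|\det(V_1,\dots,V_n)|.\tag{14}$$

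Let $G$ be standard Gaussian and independent of $X\sim P$. The vector $\sqrt{\pi/2}\,G$ generates $\bar B$. The vector $\sqrt{\pi/2}\,(G,-\langle G,X\rangle)$ generates a symmetric body $K_P\subset\mathbb R^{d+1}$ with support function $(q,t)\mapsto\mathbb E_P|q-tX|$. Setting $t=0$ shows that $K_P$ projects onto $\bar B$.

Let $f(u)=\max\{\tau:(u,\tau)\in K_P\}$. Setting $t=1$ gives $U_P(q)=\max_{u\in\bar B}\{\langle u,q\rangle+f(u)\}$. The function $f$ is concave and upper semi-continuous, so conjugate duality gives, for $u\in B$,
$$f(u)=\min_q\{U_P(q)-\langle u,q\rangle\}=\min_q\mathbb E_P\,\ell_u(X-q)-\langle u,\mathbb E_PX\rangle.$$
By symmetry, the lower boundary of $K_P$ is $-f(-u)$. Hence $\operatorname{vol}(K_P)=2\int_Bf=2\operatorname{vol}(B)H(P)$. Applying (14) to both volumes yields
$$H(P)=\frac1{d+1}\,\mathbb E_P\,\rho_d(X_0,\dots,X_d).$$
By Theorem 1(i) and Lemma 1,
$$\mathrm{GS}(P,y)=H(P)+\frac{d}{dt}H\big((1-t)P+t\delta_y\big)\Big|_{t=0}.$$
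The derivative equals $\mathbb E_P\,\rho_d(y,X_1,\dots,X_d)-\mathbb E_P\,\rho_d(X_0,\dots,X_d)$, which proves (8).

**Equation (9).** Now use the smoothing $N_\varepsilon(z)=(\varepsilon^2+|z|^2)^{1/2}$. Its Hessian is positive definite and has operator norm at most $1/|z|$. Put
$$U_0=\mathbb E_PN_\varepsilon(\cdot-X),\qquad U_1=N_\varepsilon(\cdot-y),\qquad \varphi=U_1-U_0,\qquad U_t=U_0+t\varphi.$$
As in the proof of Theorem 1(i), each $\nabla U_t$ with $0\le t\le1$ is a diffeomorphism onto $B$.

Fix $u\in B$, and set $z_t=(\nabla U_t)^{-1}(u)$ and $g(t)=U_1(z_t)+\langle u,y-z_t\rangle$. With all derivatives evaluated at $z_t$, we have $\dot z_t=-(\nabla^2U_t)^{-1}\nabla\varphi$ and $\nabla U_1-u=(1-t)\nabla\varphi$. Therefore
$$g'(t)=-(1-t)\,\nabla\varphi^\top(\nabla^2U_t)^{-1}\nabla\varphi.$$
Integrating over $t$ and $u$, and substituting $u=\nabla U_t(z)$, gives
$$\int_B\big(g(0)-g(1)\big)\,du=\int_0^1(1-t)\int_{\mathbb R^d}\nabla\varphi^\top\operatorname{adj}(\nabla^2U_t)\,\nabla\varphi\;dz\,dt.$$

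We have $0\le g(1)\le\varepsilon$ and $|g(0)-\ell_u(y-z_0)|\le\varepsilon$. By Lemma 3, the left side tends to $\operatorname{vol}(B)\,\mathrm{GS}(P,y)$ as $\varepsilon\downarrow0$.

On the right, Jensen's inequality bounds the adjugate by a multiple of $\mathbb E_P|z-X|^{1-d}+|z-y|^{1-d}$, which is locally integrable. Moreover, $|\nabla\varphi|\le2$, and compact support gives $|\nabla\varphi(z)|=O(1/|z|)$ uniformly in $\varepsilon$. The integrand is thus dominated by a locally integrable function that is $O(|z|^{-d-1})$ at infinity. For almost every $z$, the gradient $\nabla\varphi$ tends to $R_{\delta_y}-R_P$, and the adjugate tends to that of $(1-t)T_P+tT_{\delta_y}$. Dominated convergence gives (9). ∎

### Proof of Proposition 3

Since $\nu$ is absolutely continuous, the score depends on the forecast only through its image under $v$. Let $P$ and $Q$ be the images of the forecast and of the true distribution, and suppose that their expected scores are equal.

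Then $q_u(P)$ is also a quantile of $Q$ for almost every $u$. The locally Lipschitz function $U_P^*-U_Q^*$ thus has zero gradient almost everywhere on $B$, and so is constant. Both conjugates are infinite outside $\bar B$, so their values on $B$ determine $U_P$ and $U_Q$. It follows that $U_P-U_Q$ is constant, and hence that
$$\tfrac12\int(U_P-U_Q)\,d(Q-P)=0.$$
The left side is the divergence of the energy score, whose strict propriety gives $P=Q$.

An injective Borel map between Borel subsets of $\mathbb R^d$ sends Borel sets to Borel sets. In case (i), every Borel set $E$ satisfies $E=v^{-1}(v(E))$, so the original distributions agree. In case (ii), the same identity holds for Borel $E\subset\{w>0\}$, so they agree on $\{w>0\}$. Finally, in case (ii), the restriction of a forecast to $\{w>0\}$ determines its image under $v$, so the score is localising. ∎

### Proof of Proposition 4

By Theorem 1, the admissible measures are those with a polynomial density $p$ of degree at most $n=2k+j$. Integrating monomials over the sections $\{\langle u,e\rangle=t\}$ shows that $\langle u,e\rangle$ then has density $(1-t^2)^a\tilde p(t)$. Here $\tilde p$ is a polynomial of degree at most $n$ that is non-negative on $[-1,1]$.

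Let $J$ be the stated Jacobi polynomial and let $\xi$ be its largest zero. For the weight $(1-t^2)^a$, use Gauss quadrature if $j=0$ and Gauss–Radau quadrature if $j=1$. The nodes are the zeros of $J$, together with $-1$ in the second case. Both rules have positive weights and are exact up to degree $n+1$ (Gautschi, 2004, Section 1.4). Hence
$$\int_{-1}^1(\xi-t)\,\tilde p(t)\,(1-t^2)^a\,dt\ge0,$$
which is the required upper bound.

Now take $p(u)$ proportional to $(1+t)^j\big(J(t)/(t-\xi)\big)^2$, with $t=\langle u,e\rangle$. This density has degree $n$, and $(\xi-t)\tilde p(t)$ vanishes at every node. Equality therefore holds. ∎

### Proof of Proposition 5

Identify $\mathbb R^2$ with $\mathbb C$, write $G_m=|G_m|e^{\mathrm i\theta_m}$, and take indices modulo $3$. The moduli $|G_m|$ contribute only a constant factor to $\rho_2$.

Put $\phi_m=\theta_{m+1}+\theta_{m+2}-\theta_m$. These angles are independent and uniform modulo $2\pi$, because they are obtained from the $\theta_m$ by a non-singular integer matrix. With the moduli removed, expanding the determinant along its last row gives
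$$\sum_m\sin(\theta_{m+2}-\theta_{m+1})\operatorname{Re}\big(\bar x_me^{\mathrm i\theta_m}\big)=\frac12\operatorname{Im}\sum_m(\bar x_{m-1}-\bar x_{m+1})\,e^{\mathrm i\phi_m}.$$

The complex sum on the right has a rotation-invariant distribution, so its mean absolute imaginary part is proportional to its mean modulus. Thus $\rho_2$ is a constant multiple of $\mathbb E|\sum_ma_me^{\mathrm i\phi_m}|$. The constant is $\pi/4$, since $\rho_2(y,x,x)=|x-y|$ and $\mathbb E|e^{\mathrm i\phi_0}+e^{\mathrm i\phi_1}|=4/\pi$. ∎
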